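# Reward Degree Selection for Linear Experts via an $\ell^p$ Kalman Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model selection for inverse reinforcement learning (IRL) chooses among nested reward classes, such as sums of a state polynomial and an action polynomial of increasing degree. This paper asks which class a given linear expert needs. Kalman's criterion says when degree two is enough. For generic linear systems, and apart from one borderline case, we characterize the experts that are optimal for any nonnegative separable cost, polynomial or not. Such a cost can always be replaced by a power cost, and the possible exponents form an interval given by an $\ell^p$ gain condition. In the fully actuated case, the required degree is the least even integer in this interval. Every even degree above two is required by an open set of experts. Another open set is optimal for a cubic power cost but for no polynomial or analytic cost. Finally, computing the required degree is NP-hard, as is deciding whether any separable cost exists.

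## I. Introduction

IRL explains an expert by a reward for which its behavior is optimal. Qu, He, Duan and Chen [1] propose choosing the reward model by structural risk minimization (SRM). Their polynomial hierarchy has features $s^{\otimes p}$ and $a^{\otimes p}$, so each candidate is *separable*: a function of the state plus a function of the action. Their experiment uses a linear quadratic regulator, for which the quadratic class is correct by construction. A learner, however, observes only that the expert is linear. Which level of the hierarchy does such an expert need? Does the hierarchy eventually explain every linear expert that some separable reward explains?

The quadratic level is classical. Kalman [2] gave a frequency-domain criterion, which has multi-input [3] and discrete-time [4] counterparts, and the test is a linear matrix inequality [5]. Inverse optimality for nonlinear feedback was studied in [6], [7].

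The closest work is by Brockett [8]. In continuous time, he fixes the action cost $\|a\|^{2j}$ and lets the state cost be a nonnegative polynomial. He finds that this generally relaxes the quadratic conditions and forces the state cost to be homogeneous. That higher degrees can explain more linear laws is thus known, and we claim no priority for the case of a prescribed even power. More recent work computes polynomial costs numerically [9], [10], or designs nonquadratic separable costs with nonlinear optimal laws [11].

In model selection the action cost is itself unknown. To our knowledge no criterion covers that case. Our contributions are the following.

- We show that a linear expert explained by an arbitrary separable cost is also explained by a power cost. We give an exact criterion for each exponent and prove that the valid exponents form an interval.
- We determine the required degree in the fully actuated setting of [1]. The interval can be arbitrarily short, so the hierarchy misses open sets of explainable experts.
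- We prove that selecting the degree is NP-hard, even when the dynamics and the expert are known exactly.

Section II states the problem, Section III gives the results, Section IV works out an example, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and Problem of Interest

### A. Linear Experts and Separable Rewards

Fix a discount $\gamma\in(0,1]$. The dynamics and the expert are
$$s_{t+1}=As_t+Ba_t,\qquad a_t=Ks_t,\tag{1}$$
with $s_t\in\mathbb R^n$ and $a_t\in\mathbb R^m$. Put $A_K=A+BK$, and write the reward as $-q(s)-h(a)$. Separability matters, since the cost $\|a-Ks\|^2$ would explain every expert.

**Definition 1.** A cost $(q,h)$ is *admissible* if $q\ge0$, $q(0)=0$, and $h\ge0$ is locally Lipschitz and vanishes exactly at $0$. It *explains* $K$ if, for every $s$, the expert's total cost
$$V(s)=\sum_{t\ge0}\gamma^t\big[q(A_K^ts)+h(KA_K^ts)\big]$$
is finite and is minimal among trajectories from $s$ that converge to $0$. The *growth order* of the cost is $\limsup_{\|a\|\to\infty}\log h(a)/\log\|a\|$.

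No convexity is assumed, and $q$ need not be continuous. Let $\mathcal F_j$ be the set of admissible costs with $q,h$ polynomials of degree at most $j$. This is the hierarchy of [1], with the sign conditions of a regulator problem in place of a normalization of the coefficients.

**Problem 1.** Decide whether some admissible cost explains $K$. Find the least $j=j^*$ for which a member of $\mathcal F_j$ explains $K$, with $j^*=\infty$ if there is none.

**Assumption 1.** The pair $(A,B)$ is controllable, $K$ has rank $m$, and $A_K$ is invertible with spectral radius $\rho(A_K)<1$. With $C=KA_K^{-1}$, the matrix $N=-CB$ has distinct eigenvalues.

### B. The $\ell^p$ Gain of an Expert

Lemma 1 will show that $K$ can be explained only if the eigenvalues $\beta_1,\dots,\beta_m$ of $N$ are real and positive. In that case we use action coordinates in which $N$ is diagonal, and define
$$\lambda_i=\gamma(1+\beta_i),\quad \Lambda=\operatorname{diag}(\lambda_i),\quad E=-BN^{-1},\quad \Pi=I-EC.$$
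Since $CE=I$, the matrix $\Pi$ projects onto $\ker C$ along the range of $B$. The trajectories of the plant under arbitrary actions are therefore exactly
$$s_t=\zeta_t+Ey_t,\qquad \zeta_{t+1}=\Pi A_Ks_t,\tag{2}$$
where $\zeta_0\in\ker C$ and the vectors $y_t=Cs_t$ are free.

Here $y_t$ is the action with which the expert would have arrived at $s_t$, and $u_t=Ks_t$ is the action with which it would leave. If $\zeta_0=0$, then
$$u_t=\sum_{l\le t}G_{t-l}\,y_l,\qquad G_t=K(\Pi A_K)^tE.$$

**Assumption 2.** If all $\beta_i>0$, the graph with an edge $k\to i$ whenever some $(G_t)_{ik}\ne0$ is strongly connected.

Both assumptions are in force throughout. They hold for almost every $(A,B,K)$ with a stable closed loop. For a single input, distinctness and connectedness are automatic.

**Definition 2.** For $1\le p<\infty$, let $\mu(p)$ be the infimum of the numbers $\mu\ge 0$ for which some weights $d_1,\dots,d_m>0$ satisfy
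$$\sum_{t=0}^T\gamma^t\sum_i d_i\lambda_i|u_{t,i}|^p\le\mu^p\sum_{t=0}^T\gamma^t\sum_i d_i|y_{t,i}|^p\tag{3}$$
for all $T$ and $y$, with $\zeta_0=0$. With $|\cdot|$ taken entrywise, set
$$\mathcal P=\{p\ge1:\mu(p)\le1\},\qquad \kappa=\lim_{T\to\infty}\rho\Big(\sum_{t\le T}|G_t|\Big).$$

### C. Interpolation

**Proposition 1** (Stein–Weiss [12]). Let $U$ be a real matrix and let $p_0,p_1\in[1,\infty)$. Suppose that
$$\sum_i v_i^{(k)}|(Uy)_i|^{p_k}\le\sum_i w_i^{(k)}|y_i|^{p_k}$$
for all $y$ and $k=0,1$, with positive weights. For $\alpha\in[0,1]$, the same inequality holds with exponent $(1-\alpha)p_0+\alpha p_1$ and weights $(v^{(0)})^{1-\alpha}(v^{(1)})^\alpha$ and $(w^{(0)})^{1-\alpha}(w^{(1)})^\alpha$.

Real vectors suffice, because a real matrix has the same $\ell^p\to\ell^p$ norm over $\mathbb R$ and $\mathbb C$.

## III. Reward Model Selection for Linear Experts

### A. Structure of an Explaining Cost

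Linearity of the expert forces the action cost to be convex and to split along the eigenvectors of $N$.

**Lemma 1.** Suppose an admissible cost explains $K$. Then all $\beta_i$ are real and positive. There are convex $R_i\ge0$, vanishing exactly at $0$, and a function $W\ge0$ with $W(0)=0$, such that
$$h(a)=\sum_i\beta_iR_i(a_i),\qquad \gamma V(s)=\sum_iR_i\big((Cs)_i\big)+W(\Pi s).\tag{4}$$
Moreover, for $\zeta_0=0$ and all $T$ and $y$,
$$\sum_{t=0}^T\gamma^t\sum_i\lambda_iR_i(u_{t,i})\le\sum_{t=0}^T\gamma^t\sum_iR_i(y_{t,i}).\tag{5}$$

*Proof.* Appendix A. ∎

In particular, $h$ is unbounded. The action term therefore cannot come from a Gaussian reproducing kernel Hilbert space, the other family of models suggested in [1].

**Lemma 2.** Suppose all $\beta_i>0$.

(a) If (3) holds with finite $\mu$ and nonnegative weights that are not all zero, then all weights are positive. The infimum $\mu(p)$ is attained when finite.

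(b) If $\kappa<\infty$, then $\mu(p)\le\rho\big(\Lambda^{1/p}\sum_t|G_t|\big)\le\lambda_{\max}^{1/p}\kappa$.

(c) If $\kappa>1$, the growth orders of all explaining costs have a common finite upper bound.

*Proof.* Appendix B. ∎

### B. The Optimality Criterion

**Theorem 1.** If some eigenvalue of $N$ is not real and positive, no admissible cost explains $K$. Otherwise the following hold.

(i) *Power costs.* For $p\ge1$, an admissible cost with $h(a)=\sum_ic_i|a_i|^p$ for some $c_i>0$ explains $K$ if and only if $p\in\mathcal P$. The state cost can be taken continuous and homogeneous of degree $p$.

(ii) *Reduction to powers.* If an admissible cost of finite growth order $p$ explains $K$, then $p\in\mathcal P$.

(iii) *Interval property.* The set $\mathcal P$ is a closed interval, possibly empty or unbounded.

(iv) *All separable costs.* If $\kappa\ne1$, some admissible cost explains $K$ if and only if $\mathcal P\ne\emptyset$. If $\kappa=1$, the same holds among costs of finite growth order.

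*Proof.* Appendix C. ∎

**Remark 1.** Let $m=1$, $\gamma=1$ and $S(z)=(1-K(zI-A)^{-1}B)^{-1}$. Then $\lambda=\det A/\det A_K$, and $G$ has transfer function $z(S-1)/(S-\lambda)$. The condition $\mu(2)\le1$ becomes $|S|^2\le\lambda$ on the unit circle. This is the discrete-time form of Kalman's criterion.

### C. The Polynomial Hierarchy

**Theorem 2.** Suppose all $\beta_i>0$. If an explaining cost has $h$ real-analytic near $0$, then $\mathcal P$ contains an even integer. Moreover, with $\min\emptyset=\infty$,
$$j^*\ge\min\big(\mathcal P\cap\{2,4,6,\dots\}\big).$$
Equality holds if $m\ge n-1$, and in particular in the setting $m=n$ of [1].

*Proof.* If $h$ is analytic, each $R_i$ vanishes at $0$ to a finite even order. Let $p$ be the least of these orders. Then $R_i(x)/x^p\to d_i\ge0$, with some $d_i>0$. Replace $y$ by $xy$ in (5), divide by $x^p$, and let $x\to0$. Lemma 2(a) gives $p\in\mathcal P$. For a cost in $\mathcal F_j$ we have $p\le j$.

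Conversely, let $p\in\mathcal P$ be even. The function $W$ constructed in Appendix C satisfies $W(x\zeta)=|x|^pW(\zeta)$, so it is a polynomial when $\dim\ker C\le1$. By (9), so is $q$. ∎

For $m\ge n-1$, analytic costs thus explain no more experts than polynomial costs do. The next result shows that general costs do explain more.

**Theorem 3.** Let $2<p_1<p_*<p_2$. There is a nonempty open set of triples $(A,B,K)$, with $m=n=3$, on which
$$p_*\in\mathcal P\subset(p_1,p_2).$$

*Proof.* Appendix D. ∎

Taking $p_*=2j\ge4$ and a short interval gives an open set with $j^*=2j$. Taking $(p_1,p_*,p_2)=(2.5,3,3.5)$ gives an open set of experts that are optimal for an action cost $\sum_ic_i|a_i|^3$, but for no polynomial or analytic admissible cost.

### D. Computational Cost of Selection

**Theorem 4.** Fix a rational $\gamma\in(0,1]$. Consider rational triples $(A,B,K)$ with $m=n$ that satisfy Assumptions 1 and 2. It is NP-hard to distinguish

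(i) $j^*=4$ from $j^*=6$;

(ii) $j^*=4$ from the case in which no admissible cost explains $K$.

*Proof.* Appendix E. ∎

Unless P = NP, no polynomial-time selection rule always returns the smallest correct class, however much data it has.

## IV. Worked Example

Take $\gamma=1$ and a double integrator whose expert uses a detuned deadbeat gain:
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad K=-(1-c)\begin{pmatrix}1&2\end{pmatrix}.$$
The closed loop is stable for all $0<c<1$. Direct calculation gives $\lambda=1/c$, $G_0=2c$, $G_1=-c$, and $G_t=0$ for $t\ge2$. Long alternating inputs approach the bound of Lemma 2(b), so
$$\kappa=3c,\qquad \mu(p)^p=3^pc^{p-1}.$$
Theorems 1 and 2 give the following exact values.

| $c$ | 0.1 | 0.2 | 0.25 | 0.3 | above $1/3$ |
|---|---|---|---|---|---|
| $j^*$ | 2 | 4 | 6 | 12 | no admissible cost |

Quadratic costs explain the expert exactly when $c\le1/9$. The hierarchy covers all $c<1/3$, and the required degree diverges as $c\uparrow1/3$.

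## V. Conclusion

The separable rewards that explain a linear expert are governed by one interval of exponents. This interval determines the correct polynomial class, may contain no even integer, and is hard to compute.

Some cases remain open. For $m\le n-2$, the criterion is exact for general state costs but gives only a lower bound on $j^*$. We have not treated superpolynomial costs at $\kappa=1$, or systems that violate the two assumptions. All results concern exact optimality under deterministic dynamics, so they address the approximation side of SRM rather than its sampling error.

## Appendix A: Proof of Lemma 1

Compare the expert with a trajectory that deviates once by $v$ and then follows $K$. Since $z=A_Ks$ is arbitrary,
$$h(Cz)+\gamma V(z)\le h(Cz+v)+\gamma V(z+Bv)\quad\text{for all }z,v.\tag{6}$$
Put $\varphi_z(v)=\gamma V(z+Bv)$ and $y=Cz-Nv$. Apply (6) at $z+Bv$ with step $e$, and at $z+B(v+e)$ with step $-e$:
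$$h(y)-h(y+e)\le\varphi_z(v+e)-\varphi_z(v)\le h(y-Ne-e)-h(y-Ne).\tag{7}$$
Hence $\varphi_z$ is locally Lipschitz.

*Invertibility of $N$.* Suppose $Ne=0$ with $e\ne0$. Take any $y$ where $h$ is differentiable. Since $C$ is onto, we can choose $z$ with $Cz=y$. By (7), the function $t\mapsto\varphi_z(te)$ has constant derivative $-\nabla h(y)^Te$. It is nonnegative on $\mathbb R$, so this derivative is zero. Thus $\nabla h^Te=0$ almost everywhere, which gives the contradiction $h(e)=h(0)=0$.

*Form of $V$.* For almost every $v$, both $\nabla\varphi_z(v)$ and $\nabla h(Cz-Nv)$ exist. By the left inequality in (7), their sum is zero. For $\zeta\in\ker C$, the function
$$y\mapsto\gamma V(\zeta+Ey)=\varphi_\zeta(-N^{-1}y)$$
therefore has gradient $N^{-T}\nabla h(y)$ almost everywhere, independently of $\zeta$. Setting $R(y)=\gamma V(Ey)\ge0$ and $W(\zeta)=\gamma V(\zeta)\ge0$, we obtain
$$\gamma V(\zeta+Ey)=W(\zeta)+R(y),\qquad \nabla h=N^T\nabla R\ \text{ a.e.}$$

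*Splitting.* Convolve $h$ and $R$ with a nonnegative mollifier to get $\tilde h$ and $\tilde R$. Let $H=\nabla^2\tilde R$. Symmetry of $\nabla^2\tilde h$ gives $N^TH=HN$. Hence $e^THe'=0$ for eigenvectors $e,e'$ of $N$ with different eigenvalues.

Suppose $e=e_1+\mathrm ie_2$ has a nonreal eigenvalue. Taking $e'=\bar e$ shows that $\tilde R(x_1e_1+x_2e_2)$ is harmonic in $(x_1,x_2)$. It is nonnegative, hence constant. This plane is $N$-invariant, so $\tilde h$ is also constant on it. Shrinking the mollifier gives $h=0$ on the plane, a contradiction.

The eigenvalues are therefore real. In eigen-coordinates, all mixed second derivatives of $\tilde R$ vanish. In the limit, $R(y)=\sum_iR_i(y_i)$ with $R_i\ge0$ and $R_i(0)=0$, and $h=\sum_i\beta_iR_i$. Positivity of $h$ gives $\beta_i>0$, and $R_i>0$ away from $0$.

Since $\Pi B=0$, under (4) the inequality (6) is equivalent to
$$(1+\beta_i)R_i(x)\le\beta_iR_i(x+\tau)+R_i(x-\beta_i\tau)\quad\text{for all }i,x,\tau.\tag{8}$$
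This is Jensen's inequality for one fixed pair of positive weights. For a continuous function it is equivalent to convexity.

*The inequality (5).* Using (4) and $CA_K=K$, the identity $V(s)=q(s)+h(Ks)+\gamma V(A_Ks)$ becomes
$$\gamma q(s)=\Phi(s)+W(\Pi s)-\gamma W(\Pi A_Ks),\tag{9}$$
where
$$\Phi(s)=\sum_i\big[R_i((Cs)_i)-\lambda_iR_i((Ks)_i)\big].$$
Sum (9) along (2) with weights $\gamma^t$ and $\zeta_0=0$. Since $q\ge0$,
$$\sum_{t\le T}\gamma^t\Phi(s_t)\ge\gamma^{T+1}W(\zeta_{T+1})\ge0.\qquad∎$$

## Appendix B: Proof of Lemma 2

(a) A unit impulse in channel $k$ gives $\gamma^td_i\lambda_i|(G_t)_{ik}|^p\le\mu^pd_k$. Thus $d_k=0$ implies $d_i=0$ along every edge $k\to i$, and Assumption 2 proves the first claim. For attainment, normalize $\sum_id_i=1$ and take a convergent subsequence of weights.

(b) We use Perron scaling, as in [13]. By strong connectivity, $\kappa<\infty$ makes every entry of $\sum_t|G_t|$ finite. Let $X_t=\Lambda^{1/p}|G_t|$. Let $\varrho$ be the Perron root of $\sum_tX_t$, with positive right and left eigenvectors $\xi$ and $\psi$. Jensen's inequality gives
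$$\lambda_i|u_{t,i}|^p\le(\varrho\xi_i)^{p-1}\sum_{l\le t}\sum_k(X_{t-l})_{ik}\,\xi_k^{1-p}|y_{l,k}|^p.$$
Multiply by $\gamma^td_i$ with $d_i=\psi_i\xi_i^{1-p}$, use $\gamma^t\le\gamma^l$, and sum. This proves (3) with $\mu=\varrho$.

(c) Put $f_i(x)=R_i(x)+R_i(-x)$. These functions are even and nondecreasing on $[0,\infty)$. They satisfy (5), as is seen by applying it to $\pm y$.

Choose $T$ such that $\sum_{t\le T}|G_t|$ is irreducible, with Perron root $\kappa_T>1$ and right eigenvector $\xi>0$. For each $i$ and $x>0$, the input $y_{T-t,k}=x\xi_k\operatorname{sign}(G_t)_{ik}$ produces $u_{T,i}=\kappa_Tx\xi_i$. Apply (5), keep only this output, and sum over $i$. The function $g(x)=\sum_if_i(x\xi_i)$ then satisfies
$$g(\kappa_Tx)\le Mg(x),\qquad M=\frac{m(T+1)}{\gamma^T\lambda_{\min}}.$$
The growth order is therefore at most $\log M/\log\kappa_T$. ∎

## Appendix C: Proof of Theorem 1

The first assertion is part of Lemma 1.

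(i) Necessity follows from (5) with $d_i=c_i/\beta_i$.

For sufficiency, take weights satisfying (3) with $\mu=1$. Put $R_i(x)=d_i|x|^p$ and define $\Phi$ as in Appendix A. We use Willems' available storage [14]:
$$W(\zeta)=\sup\Big\{-\sum_{t<T}\gamma^t\Phi(s_t):\ T\ge0,\ (s_t)\text{ obeys (2)},\ \zeta_0=\zeta\Big\}.$$
Taking $T=0$ shows $W\ge0$, and (3) gives $W(0)=0$.

By controllability, there is a trajectory $(\bar s_t)$ with $\bar\zeta_0=0$ and $\bar\zeta_n=\zeta$. Concatenate it with any trajectory from $\zeta$ and apply (3). This gives
$$W(\zeta)\le\gamma^{-n}\sum_{t<n}\gamma^t\Phi(\bar s_t)<\infty.$$
For fixed $y$, each $u_t$ is affine in $\zeta$. Hence $W$ is convex, and therefore continuous. It also satisfies $W(x\zeta)=|x|^pW(\zeta)$.

Define $h$ and $V$ by (4), and $q$ by (9). Separating the first step in the supremum gives $W(\Pi s)\ge-\Phi(s)+\gamma W(\Pi A_Ks)$, so $q\ge0$. Convexity of the $R_i$ gives (8), and hence (6). Consequently
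$$V(s)\le q(s)+h(a)+\gamma V(As+Ba),$$
with equality at $a=Ks$. The function $V$ is continuous and $V(0)=0$. Summing along trajectories that converge to $0$ shows that $V$ is the expert's cost and that this cost is minimal.

(ii) We average (5) over dilations. The idea is related to the proof that Orlicz sequence spaces contain an $\ell^p$ space [15].

Let $f_i$ be as in Appendix B, and let $f=\sum_if_i$. Then $\limsup_{x\to\infty}\log f(x)/\log x=p$, and $p\ge1$ by convexity. For $\delta\in(0,1)$, choose $X$ with
$$f(X)\ge X^{p-\delta/2},\qquad X^{\delta/2}\ge1/\delta.$$
Define
$$\chi(x)=x^{-p}\min(x/X,X/x)^\delta,\qquad I_i(c)=\int_1^\infty f_i(cx)\chi(x)\frac{dx}x,\qquad I=\sum_iI_i(1).$$
These integrals converge because $f(x)\le x^{p+o(1)}$. Integrating over $[X,2X]$ gives
$$I\ge2^{-p-1}(\log2)X^{-\delta/2},$$
so $X^{-\delta}/I=O(\delta)$.

Fix $c>0$. Substitution gives $I_i(c)=\int_c^\infty f_i(x)\chi(x/c)\,dx/x$. The ratio $\chi(x/c)/(c^p\chi(x))$ lies between $e^{-\delta|\log c|}$ and $e^{\delta|\log c|}$. Since $\chi(x)\le x^{\delta-p}X^{-\delta}$, moving the lower limit from $c$ to $1$ changes the integral by $O_c(X^{-\delta})$. Therefore
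$$I_i(c)/I=c^pI_i(1)/I+O_c(\delta).$$

Let $\delta\to0$ along a sequence on which $I_i(1)/I\to d_i$ for all $i$. Then $\sum_id_i=1$, and $I_i(c)/I\to d_i|c|^p$ for every real $c$.

Now apply (5), for the functions $f_i$, to the input $xy$. Integrate against $\chi(x)\,dx/x$ over $[1,\infty)$, divide by $I$, and pass to the limit. We obtain (3) with $\mu=1$. Lemma 2(a) gives $p\in\mathcal P$.

(iii) For each horizon, apply Proposition 1 with input weights $\gamma^td_i^{(k)}$ and output weights $\gamma^t\lambda_id_i^{(k)}$. The interpolated weights have the same form, so $\mathcal P$ is an interval. It is closed because normalized weights have convergent subsequences, whose limits are positive by Lemma 2(a).

(iv) If $\mathcal P\neq\emptyset$, part (i) gives an explaining cost. Conversely, suppose such a cost exists. If $\kappa<1$, Lemma 2(b) puts all large $p$ in $\mathcal P$. If $\kappa>1$, its growth order is finite by Lemma 2(c), and part (ii) applies. If $\kappa=1$, the claim is part (ii). ∎

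## Appendix D: Proof of Theorem 3

*A normal form.* Let $\Gamma$ be invertible and irreducible with $\rho(\Gamma)<1$. Let $\Lambda$ be diagonal with distinct entries greater than $1$. Set
$$K=\Gamma,\qquad B=I-\Lambda/\gamma,\qquad A=\Lambda\Gamma/\gamma.\tag{10}$$
Then $A_K=\Gamma$, $C=E=I$, $N=\Lambda/\gamma-I$ and $G_0=\Gamma$. Both assumptions hold.

Whenever $m=n$, we have $\Pi=0$, so
$$\mu(p)=\nu_p(\Lambda^{1/p}G_0),\qquad \nu_p(X):=\inf_{D}\|DXD^{-1}\|_{p\to p},$$
where $D$ ranges over positive diagonal matrices. Clearly $\rho(X)\le\nu_p(X)\le\|X\|_{p\to p}$. Passing to a principal submatrix cannot increase $\nu_p$.

Let $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. For any $2\times2$ matrix $X$ and $p\ge2$,
$$\nu_p(X)\ge2^{-1/p}\min_i\big(|X_{i1}|+|X_{i2}|\big),\qquad \|H_2\|_{p\to p}\le2^{1-1/p}.\tag{11}$$
The first bound follows by adding the weighted norm inequalities for $y=(1,1)$ and $y=(1,-1)$. The second is Riesz–Thorin interpolation between $p=2$ and $p=\infty$.

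*The construction.* Choose $p_-\in(p_1,p_*)$ and $p_+\in(p_*,p_2)$. Start from
$$\Lambda=\sqrt2\,I,\qquad \Gamma=\operatorname{diag}\big(2^{-1/(2p_-)},\ 2^{1/(2p_+)-1}H_2\big).$$
This $\Gamma$ is invertible and stable. By (11), for $p\ge2$ the two blocks of $\Lambda^{1/p}\Gamma$ have norm and $\nu_p$ equal to
$$2^{(1/p-1/p_-)/2}\quad\text{and}\quad2^{(1/p_+-1/p)/2}.$$
At $p_*$, the norm of the whole matrix is below $1$. At $p_1$, its first diagonal entry exceeds $1$. At $p_2$, the lower bound (11) for its second block exceeds $1$.

These three strict inequalities survive small perturbations. Perturb so that $\Lambda$ has distinct entries and $\Gamma$ has no zero entry, and apply (10). Near the resulting triple, the eigenvalues and a choice of eigenvectors of $N$ vary continuously. The inequalities therefore hold on a neighborhood of it. There $p_*\in\mathcal P$ and $p_1,p_2\notin\mathcal P$, and Theorem 1(iii) completes the proof. ∎

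## Appendix E: Proof of Theorem 4

We reduce from unweighted MAX-CUT [16]. Using sums and differences to force coordinates to have equal size is an idea of Hendrickx and Olshevsky [17]. Here the reduction must also withstand every diagonal scaling.

Take a graph on $\{1,\dots,k\}$ with $L\ge1$ arbitrarily oriented edges, and put
$$\phi=\max_{\sigma\in\{\pm1\}^k}\frac1L\sum_{(i,l)}(-\sigma_i\sigma_l)\in[0,1].$$
Given a rational $\phi_0\in[1/L,1]$, it is NP-hard to distinguish a *large cut*, $\phi\ge\phi_0$, from a *small cut*, $\phi\le\phi_0-2/L$. Set
$$\epsilon=\frac1{270kL},\qquad b=1+2\epsilon\phi_0-\epsilon/L\in(1,1+2\epsilon).$$

On $x=(x_0,\dots,x_k)$, define linear forms $\ell_j$ with weights $\omega_j$ that sum to $1$:

- the $2k$ *anchor* forms $x_i\pm x_0$, for $i\ge1$, each of weight $1/(4k)$;
- the $L$ *edge* forms $x_i-\epsilon x_l$, each of weight $1/(2L)$.

With $w$ a scalar and one coordinate $z_j$ for each form, define
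$$\Gamma_0(w,x,z)=\tfrac12\Big(\sum_j\omega_jz_j,\ \ w\mathbf 1,\ \ (\ell_j(x))_j\Big).$$
This matrix is irreducible. Let $n$ be its size. Let $\Lambda_0$ be diagonal, equal to $16/b$ on $w$, to $2$ on the anchor coordinates of $z$, and to $16$ elsewhere.

**Step 1: the quartic gain.** We claim that $\nu=\nu_4(\Lambda_0^{1/4}\Gamma_0)$ satisfies
$$1+2\epsilon\phi\le b\nu^{12}\le1+2\epsilon\phi+\epsilon/L.\tag{12}$$
Put $\tilde\ell_j=8^{-1/4}\ell_j$ for anchors and $\tilde\ell_j=\ell_j$ for edges. A scaling $D=\operatorname{diag}(d)^{1/4}$ gives norm at most $g$ exactly when, for all $x$ and $z$,
$$\sum_id_{x_i}\le g^4d_w,\qquad \sum_jd_{z_j}\tilde\ell_j(x)^4\le g^4\sum_id_{x_i}x_i^4,\qquad d_w\Big(\sum_j\omega_jz_j\Big)^4\le bg^4\sum_jd_{z_j}z_j^4.\tag{13}$$

For the lower bound, take an optimal $\sigma$ and average the second inequality over $x=(\pm1,\sigma)$. The average of $\tilde\ell_j^4$ is $z_j^4$, where $z_j=1$ for anchors and $z_j=1-\epsilon\sigma_i\sigma_l$ for edges. Chaining the three inequalities with this $z$ gives
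$$bg^{12}\ge(1+\epsilon\phi/2)^4\ge1+2\epsilon\phi.$$

For the upper bound, put $\alpha=2\epsilon\phi+\epsilon/L\le3\epsilon$. Define a positive probability vector $\pi$ by
$$\sum_i\pi_ix_i^4=\frac1{4k}\sum_{i\ge1}(x_i^4+x_0^4)+\frac1{2L}\sum_{(i,l)}x_i^4.$$
We show that
$$\sum_j\omega_j\tilde\ell_j(x)^4\le\sum_i\pi_ix_i^4+\alpha x_0^4.\tag{14}$$
By homogeneity, assume $\max_i|x_i|=1$. Let $\Delta=\max_i|x_i^2-x_0^2|$, and let $\sigma_i\in\{\pm1\}$ be a sign of $x_i$. Then $x_0^4\ge1-2\Delta$ and $1-4\Delta\le|x_i^3x_l|\le1$. We have
$$\tfrac1{16}\big[(x_i+x_0)^4+(x_i-x_0)^4\big]=\tfrac12(x_i^4+x_0^4)-\tfrac38(x_i^2-x_0^2)^2,$$
$$(x_i-\epsilon x_l)^4\le x_i^4-4\epsilon\sigma_i\sigma_l+16\epsilon\Delta+11\epsilon^2.$$
Since $\epsilon/L=270k\epsilon^2$, the left side of (14) minus the right side is at most
$$14\epsilon\Delta-\frac{3\Delta^2}{16k}+\frac{11}2\epsilon^2-270k\epsilon^2.$$
The first two terms sum to at most $262k\epsilon^2$, which proves (14).

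Now take $g^{12}=(1+\alpha)/b$ and
$$d_{x_i}=\pi_i+\alpha\mathbf 1_{i=0},\qquad d_{z_j}=g^4\omega_j,\qquad d_w=bg^8.$$
By (14) and Jensen's inequality, these weights satisfy (13). This proves (12). It follows that $\nu\ge1+\epsilon/(48L)$ for a large cut, and $\nu\le1-\epsilon/(12L)$ for a small cut.

**Step 2: degrees two and six.** Any matrix with the cyclic pattern $w\to x\to z\to w$ has as its nonzero eigenvalues the cube roots of its scalar loop gain.

- For $\Gamma_0$, the loop gain is $(1-\epsilon/2)/8$.
- For $\Lambda_0^{1/2}\Gamma_0$, it is $4b^{-1/2}(\sqrt2/4+1-\epsilon)>4$. Hence $\nu_2(\Lambda_0^{1/2}\Gamma_0)>1.5$.
- For $\Lambda_0^{1/6}|\Gamma_0|$, it is at most $2^{-2/3}\big(2^{-5/6}+2^{-4/3}(1+\epsilon)\big)<2/3$. Perron scaling gives $\nu_6(\Lambda_0^{1/6}\Gamma_0)<0.9$.

**Step 3: proof of (i).** Let $\eta=\epsilon/(1000L)$ and $\Gamma=\Gamma_0+\eta I$. This matrix is irreducible, invertible and stable. Obtain $\Lambda$ by multiplying the entries of $\Lambda_0$ by rationals in $[1,1+\eta]$, of polynomial bit length, so that they become distinct.

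Diagonal matrices commute with scalings. For $p\ge2$, with $\nu^0_p=\nu_p(\Lambda_0^{1/p}\Gamma_0)$, the system (10) therefore satisfies
$$\nu_p^0-4\eta\le\mu(p)\le(1+\eta)(\nu_p^0+4\eta).$$
Thus $\mu(2)>1>\mu(6)$. A small cut gives $\mu(4)\le1-10\eta$, and a large cut gives $\mu(4)\ge1+10\eta$. By Theorem 2, $j^*=4$ in the first case and $j^*=6$ in the second.

**Step 4: proof of (ii).** Let $\theta=9/8$ and $\tau=\eta/(2n)$. Append the block $(\theta/2)H_2$ to $\Gamma$. Append to $\Lambda$ two distinct rational entries from the interval $2\theta^{-4}[1-2\tau,1-\tau]$. By (11), the gain $\mu'$ of this block satisfies
$$\mu'(4)^4\le1-\tau,\qquad \mu'(p)^p\ge(1-2\tau)\theta^{p-4}\quad(p\ge4).$$

Join $w$ to one new coordinate in both directions by entries $\eta'=(\eta/n)^{10n}$, which have polynomial bit length. The enlarged matrix is irreducible.

Elsner's bound [18] states that, for $r\times r$ matrices, every eigenvalue of $Y$ is within $(\|X\|_2+\|Y\|_2)^{1-1/r}\|X-Y\|_2^{1/r}$ of an eigenvalue of $X$. Before the joining, all eigenvalues have modulus in $[\eta,0.8]$, and here the bound is below $\eta/2$. The enlarged matrix is therefore invertible and stable, so (10) applies. It has $\kappa\ge\theta>1$.

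For a small cut, scale the two blocks separately, with equal scales at the joined coordinates. The enlarged gain at $p=4$ is then at most $1-\tau/4+\eta'<1$. At $p=2$ the original block has gain above $1$. Hence $j^*=4$.

For a large cut, we show that at every $p$ one of the two principal blocks has gain above $1$.

- For $p\le4$, the original block does. Its interval of exponents contains $6$ but not $4$.
- For $4\le p\le4+30\tau$, compare the $\ell^4$ and $\ell^p$ norms and use $\lambda_{\max}\le17$. The original block has
$$\mu(p)\ge(17n)^{-(1/4-1/p)}\mu(4)\ge(17n)^{-2\tau}(1+10\eta)>1.$$
- For $p>4+30\tau$, the appended block has $\mu'(p)>1$.

So $\mathcal P=\emptyset$. Since $\kappa>1$, Theorem 1(iv) shows that no admissible cost explains $K$. ∎
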